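# Provably Learning Positive ReLU Networks at the Minimax Rate: Collapse, Refine and Repeat

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks with positive output weights can be learned efficiently under Gaussian inputs, but efficient learners were known to approach the minimax sample size only for well-conditioned weights. We remove this condition. For width $k$, noise level $\sigma$ and dimension $d\ge \mathrm{poly}(k)\log(1/\varepsilon)$, we give a proper learner that reaches $L^2$ error $\varepsilon$ from
$$O(kd\sigma^2/\varepsilon^2)+\widetilde O\big(d(k/\varepsilon)^{2/3}\big)$$
samples, in polynomial time for each fixed $k$. The first term is optimal up to a universal constant. For fixed $k\ge2$, the second is optimal up to logarithms, so the noiseless squared error decays like $(d/n)^3$. The same algorithm is an agnostic learner whose approximation factor is independent of the width. The analysis rests on one inequality: relative to any subspace, at least three quarters of the unexplained variance of a positive network lies in Hermite degrees one and two of the missed coordinates.

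## 1 Introduction

Learning a sum of ReLUs, $f(x)=\sum_{j\le k}(w_j^\top x)_+$, from Gaussian examples is a standard test case for the theory of feature learning [2–7]. The model has $kd$ parameters. At constant noise, least squares reaches error $\varepsilon$ with $\widetilde O(kd/\varepsilon^2)$ samples, but computing it is a nonconvex problem in high dimension.

Efficient algorithms fall into two groups. Tensor and gradient methods recover the weights when the weight matrix is well conditioned, and their sample sizes grow with its condition number [2–4]. A second group makes no assumption on the weights. Diakonikolas, Kane, Kontonis and Zarifis [5] combine PCA with exhaustive search, using $d\cdot\mathrm{poly}(k/\varepsilon)$ samples and $\mathrm{poly}(dk/\varepsilon)+(k/\varepsilon)^{O(k^2)}$ time. The running time has since become quasi-polynomial [6] and fully polynomial [7].

To our knowledge, however, no algorithm in the second group is known to reach the minimax sample size. A heuristic calculation shows the difficulty. Splitting one neuron into two at angle $\tau$ changes the function by $\tau^{3/2}$ in $L^2$, but changes the matrix used by PCA by only $\tau^2$. Detecting the split through that matrix takes $d/\varepsilon^{8/3}$ samples instead of $d/\varepsilon^2$. A similar discrepancy for Gaussian mixtures was posed as an open problem in [11] and resolved in [12]. For networks, the question is:

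*Can positive ReLU networks be learned in polynomial time at the minimax rate, with no separation or conditioning assumption?*

We answer yes for every fixed width. Our starting point is the collapse-and-refine principle that Huang et al. [1] developed for diffusion models: read the geometry from the singular part of a Gaussian-smoothed object, and learn the regular part by regression on a frozen representation. Here the smoothing comes from the directions that the current subspace misses, and the singular part sits on the kinks of the neurons. We make three contributions.

- **Learning Guarantees.** We give a proper learner with the sample size stated in the abstract and running time $\mathrm{poly}(n,d)\,(ek/\varepsilon)^{O(k^3)}$ (Theorem 4.4).
- **Robustness Guarantees.** For arbitrary labels, its squared loss is $O(\mathrm{OPT}+\varepsilon^2)$ with a universal constant. As a consequence it also learns positive networks of unbounded width (Corollary 4.5).
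- **Lower Bounds.** No estimator improves the noise term by more than a universal constant. The $d/\varepsilon^{2/3}$ term is necessary even for two neurons and exact labels (Theorem 5.1).

## 2 Related Work

**Learning Two-Layer Networks.** The closest result is [5]. We keep its plan of reducing the dimension and then searching a net, and we replace its single PCA step. The algorithms of [6, 7] have a better running time in $k$ than ours, whereas our gain is in sample size and robustness. We use the arc-cosine kernel formulas of [16]. The cubic dependence of the squared loss on the angle between nearby neurons is familiar from work on over-parameterization [17].

**Subspace Estimation.** Spectral estimation from label-weighted second moments goes back to principal Hessian directions [10]. Chen, Klivans and Meka [8] enlarge a subspace by repeated filtered PCA. Diakonikolas, Iakovidis, Kane and Ren [9] use conditional moments for the same purpose and allow label noise. Both cover more general networks, with guarantees exponential in $1/\varepsilon$. For Gaussian mixtures, He and Cheng [12] estimate the terms linear in the missed directions separately from the higher-order terms. We make the same split. Because a ReLU is not smooth, we must also localize the second moments and iterate. From [1] we take the two-stage design, but none of its theorems.

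**Agnostic Regression.** Constant-factor agnostic learners are known for a single ReLU [13, 14]. Achieving factor one requires statistical query complexity $d^{\mathrm{poly}(1/\varepsilon)}$ [15]. We know of no earlier learner for positive networks with a width-independent factor and a running time that is a fixed polynomial in $d$.

## 3 A Two-Stage Framework for Subspace Learning

### 3.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the operator norm. For a random scalar, vector or matrix $Z$, let $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle$. Norms of estimated functions are taken over a fresh input. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive universal constants that may change between lines.

**Data distribution.** Absorbing positive output weights into the $w_j$, define
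$$\mathcal F_k=\Big\{x\mapsto\sum_{j=1}^k(w_j^\top x)_+\;:\;\sum_j|w_j|\le1\Big\}.$$
The constraint only fixes the scale, since $\mathbb Ef=\sum_j|w_j|/\sqrt{2\pi}$. We observe independent copies of
$$x\sim\mathcal N(0,I_d),\qquad y=f(x)+\Delta+\xi,\qquad f\in\mathcal F_k.\tag{1}$$
The corruption $\Delta$ is any square-integrable random variable and may depend on $x$. The noise satisfies $\mathbb E[e^{t\xi}\mid x,\Delta]\le e^{t^2\sigma^2/2}$ for all real $t$. The learner knows $k$ and $\sigma\ge0$, but not $\|\Delta\|$. Running times count real arithmetic operations, evaluations of standard functions and eigendecompositions.

**Conditional moments.** Given a subspace $V$, split $x=u+z$ with $u\in V$ and $z\in V^\perp$. For square-integrable $Y$, put
$$Y_V=\mathbb E[Y\mid u],\qquad G_Y=\mathbb E[Yz\mid u],\qquad H_Y=\mathbb E[Y(zz^\top-I_{V^\perp})\mid u].$$
Bessel's inequality for the Hermite polynomials in $z$ gives
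$$\|G_Y\|^2+\tfrac12\|H_Y\|^2\le\|Y-Y_V\|^2\le\|Y\|^2.\tag{2}$$

### 3.2 Positivity and the Kink Singularity

Split $w_j=a_j+v_j$ with $a_j\in V$ and $v_j\in V^\perp$. Set $s_j=|v_j|$ and $S=\sum_js_j$. When $s_j>0$, define
$$\chi_j(u)=\Phi(a_j^\top u/s_j),\qquad\psi_j(u)=\varphi(a_j^\top u/s_j).$$
Gaussian integration by parts yields
$$G_f=\sum_j\chi_j\,v_j,\qquad H_f=\sum_j\frac{\psi_j}{s_j}\,v_jv_j^\top.\tag{3}$$
The coefficients of $G_f$ are bounded. Those of $H_f$ concentrate on the kinks $a_j^\top u=0$ and diverge as $s_j\to0$.

**Proposition 3.1.** *Let $f=\sum_{j\le k}(w_j^\top x)_+$, and let $V$ be a subspace for which all $s_j>0$.*

*(i) We have $\|f-f_V\|^2\le\|G_f\|^2+\frac23\|H_f\|^2$.*

*(ii) If $V'\supset V$ and $P$ is the orthogonal projection onto $V'^\perp$, then*
$$\|f-f_{V'}\|^2\le\|PG_f\|^2+2\|H_f\|\,\|PH_fP\|.$$

*(iii) We have $\sum_js_j^2\|\psi_j\|^2\le\|H_f\|^2$ and $S^3\le9k\|H_f\|^2\sum_j|w_j|$.*

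**Implications of positivity.** By (i) and (2), two conditional moments determine the unexplained variance within a factor $4/3$, whatever the width. In (ii), both moments are computed relative to the old subspace $V$. We can therefore freeze $V$ while constructing $V'$.

The signs are essential. For $V=\{0\}$, the nonconstant signed network
$$|x_1|+|x_2|-(|x_1+x_2|+|x_1-x_2|)/\sqrt2$$
has $G_f=0$ and $H_f=0$. This is the kind of cancellation used in [5].

### 3.3 The Iterated Collapse-and-Refine Procedure

A round starts with a network $g$ of error at most $h$ and aims to halve that error. Let $V$ be the span of the weights of $g$. Fix a small constant $\vartheta$, draw a batch of $N$ samples, and set
$$\rho_i=y_i-g(x_i),\qquad D=d+k+8\log(1/\vartheta),\qquad\eta=\sqrt{D/N},\qquad L=\log(1/\eta).$$
Suppose for now that the low-dimensional parameters $(a_j,s_j)$ are known.

**Stage 1: Localized PCA.** Clip $\rho_i$ to $[-T,T]$, where $T=h\sqrt L/\eta$, and call the result $\bar\rho_i$. Form the operators on $V^\perp$
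$$\widehat M_j=\frac1N\sum_{i=1}^N\psi_j(u_i)\,\bar\rho_i\,(z_iz_i^\top-I_{V^\perp}).$$
Let $F_j$ be spanned by eigenvectors of the $2k$ largest eigenvalues. If $\dim V^\perp\le2k$, take $F_j=V^\perp$.

**Stage 2: Regression on Frozen Features.** Compute
$$b_j=\frac1N\sum_{i=1}^N\chi_j(u_i)\,\rho_i\,z_i\,\mathbf 1\{|z_i|^2\le4D\}.$$
A ridge estimate of $G_f$ on the features $\chi_j$ takes its values in the span of these vectors. The new subspace is
$$V'=V+F_1+\dots+F_k+\operatorname{span}(b_1,\dots,b_k),\qquad\dim V'\le4k^2.\tag{4}$$

The algorithm enumerates the unknown $(a_j,s_j)$. Put $\zeta=\vartheta h/(4k)$. The *grid* of a subspace $W$ consists of the points of its unit ball whose coordinates in a fixed orthonormal basis are multiples of $\zeta/\sqrt{\dim W}$. The grid of $\{0\}$ is $\{0\}$. Rounding coordinates toward zero moves a vector by at most $\zeta$ and does not increase its norm. A *sketch* is a tuple $(a_j,s_j)_{j\le k}$ in which each $a_j$ is in the grid of $V$ and each $s_j\in(0,2]$ is a multiple of $\zeta$.

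For a large constant $C_0=C_0(\vartheta)$, the batch and validation block sizes are
$$N=\Big\lceil C_0D\Big(\frac{k\sigma^2}{h^2}+\Big(\frac kh\Big)^{2/3}\log^3\frac{ek}h\Big)\Big\rceil,\qquad N'=\Big\lceil C_0\Big(\frac{\sigma^2}{h^2}+\frac{k^6}{h^{2/3}}\log\frac{ek}h\Big)\Big\rceil.\tag{5}$$

> **Algorithm 1: Iterated Collapse and Refine**
>
> **Input:** $k,\sigma,\varepsilon,\delta$. Set $g=0$ and $t_1=\lceil\log_2(1/\varepsilon)\rceil$.
>
> For $t=0,\dots,t_1-1$:
>
> 1. Set $h=2^{-t}$ and $\delta_t=2^{t-t_1}\delta$. Let $V$ be the span of the weights of $g$.
> 2. Draw $\lceil\log_2(2/\delta_t)\rceil$ fresh batches of size $N$. For every batch and every sketch, compute $V'$ by (4). If $d\le k$, simply take $V'=\mathbb R^d$.
> 3. Extend each $V'$ to any subspace $V''$ of dimension $\min(d,\dim V'+k)$.
> 4. Let $\mathcal L$ contain $g$ and every $g'\in\mathcal F_k$ that has its weights in the grid of one $V''$ and satisfies $\|g'-g\|\le2h$.
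> 5. Draw $\lceil8\log(2|\mathcal L|/\delta_t)\rceil$ fresh blocks of size $N'$. Replace $g$ by a $g'\in\mathcal L$ minimizing the median of the block averages of $(y-g'(x))^2-(y-g(x))^2$.
>
> **Return** $\widehat f=g$.

The distances in step 4 have a closed form through the arc-cosine kernel (Appendix A.1).

## 4 Theoretical Analysis

We first analyze the two stages with exact features, and then the whole algorithm. Appendix A contains the proofs.

**Condition R.** Let $\vartheta\in(0,1/4]$ and $h\in(0,1]$. The labels follow (1), except that we allow $\sum_j|w_j|\le2$. All $s_j$ are positive, and both stages use the true $(a_j,s_j)$. The function $g$ depends only on $u$, and
$$\|f-g\|\le2h,\qquad\|\Delta\|\le\vartheta h,\qquad L\ge1,\qquad\sigma\sqrt k\,\eta\le\vartheta h,\qquad\eta L^{3/2}\le\vartheta(h/k)^{1/3}.$$

In the next two theorems, $P$ projects onto $V'^\perp$ and $C$ does not depend on $\vartheta$.

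### 4.1 Stage 1: Collapse of the Singular Term

**Theorem 4.1.** *Under Condition R, with probability at least $3/4$, every subspace $V'\supset V+F_1+\dots+F_k$ satisfies $\|PH_fP\|^2\le C\vartheta h^2$.*

The weight $\psi_j$ suppresses samples far from the $j$th kink, so the noise in $\widehat M_j$ scales with $\|\psi_j\|$. Proposition 3.1(iii) then sums the $k$ errors at a cost of only $\sqrt k$.

### 4.2 Stage 2: Refinement of the Regular Term

**Theorem 4.2.** *Under Condition R, with probability at least $3/4$, every subspace $V'\supset V+\operatorname{span}(b_1,\dots,b_k)$ satisfies $\|PG_f\|^2\le C\vartheta h^2$.*

The features $\chi_j$ may be arbitrarily close to linearly dependent. The bound on $S$ controls the ridge bias, so no condition number appears.

### 4.3 End-to-End Learning Guarantee

Two networks can differ mainly on a thin wedge, which makes validation harder. The following lemma limits this effect.

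**Lemma 4.3.** *If $f,g\in\mathcal F_k$, $h\in(0,1]$ and $\|f-g\|\le3h$, then $\mathbb E(f-g)^4\le Ck^6h^{10/3}\log(ek/h)$.*

**Theorem 4.4 (End-to-end guarantee).** *There are universal choices of $\vartheta$ and $C_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(ek/\varepsilon)$. Algorithm 1 uses at most*
$$n=C\,(d+k^9\ell)\Big(\frac{k\sigma^2}{\varepsilon^2}+\Big(\frac k\varepsilon\Big)^{2/3}\ell^3\Big)\log\frac2\delta\tag{6}$$
*samples and $\mathrm{poly}(n,d)\,(ek/\varepsilon)^{O(k^3)}$ operations. Under model (1), with probability at least $1-\delta$, it returns $\widehat f\in\mathcal F_k$ with*
$$\|\widehat f-f\|\le\max\{\varepsilon,\;C\|\Delta\|\}.$$

**Corollary 4.5.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Let $(x,y)$ have any law with $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^2<\infty$. Algorithm 1, run with $\sigma=0$, achieves*
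$$\mathbb E(y-\widehat f(x))^2\le C\min_{f\in\mathcal F_k}\mathbb E(y-f(x))^2+2\varepsilon^2.$$

*(b) Let $\Delta=0$ and $f\in\mathcal F_K$ for an arbitrary unknown $K$. Algorithm 1, run with $k=\lceil C/\varepsilon^2\rceil$, achieves $\|\widehat f-f\|\le\varepsilon$.*

## 5 Lower Bounds

**Theorem 5.1.** *Let $k\ge2$, $\varepsilon\le c/\sqrt k$ and $d\ge Ck$. Let $\Delta=0$, and let $\xi\sim\mathcal N(0,\sigma^2)$ be independent of $x$. Suppose an estimator, of any form and running time, satisfies $\mathbb P(\|\widehat f-f\|\le\varepsilon)\ge2/3$ for every $f\in\mathcal F_k$. Then its sample size obeys*
$$n\ge c\,d\,\max\Big\{\frac{k\sigma^2}{\varepsilon^2},\;\frac{(k/\varepsilon)^{2/3}}{\log^{3/2}(e+1/\sigma)},\;\frac1{\varepsilon^{2/3}}\Big\}.$$
*The middle term is read as zero when $\sigma=0$.*

In this range of parameters, with $d\ge Ck^9\ell$ and constant confidence, the upper and lower bounds compare as follows.

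| Noise level | Sample complexity | Bounds match up to |
|---|---|---|
| $\sigma^2\gtrsim k^{-1/3}\varepsilon^{4/3}\ell^3$, including $\sigma=1$ | $kd\sigma^2/\varepsilon^2$ | a universal constant |
| smaller positive $\sigma$ | $d(k/\varepsilon)^{2/3}$ | logarithms of $k/\varepsilon$ and $1/\sigma$ |
| $\sigma=0$, fixed $k$ | $d/\varepsilon^{2/3}$ | logarithms of $1/\varepsilon$ |

The classes $\mathcal F_k$ are nested. Corollary 4.5(b) therefore also gives the optimal order $d/\varepsilon^4$ for unbounded width, when $\sigma=1$, $\varepsilon$ is small and $d\ge\mathrm{poly}(1/\varepsilon)$.

## 6 Conclusion

For fixed width, positive ReLU networks can be learned in polynomial time at the minimax rate without any condition on their weights. Positivity keeps a constant share of the error visible in two conditional moments, and the same fact gives a width-independent agnostic guarantee.

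Three questions remain. Our running time is exponential in a polynomial of $k$, and we do not know whether the optimal sample size is compatible with the fully polynomial time of [7]. The threshold $k^9\ell$ on the dimension is probably far from necessary. For exactly noiseless labels, the dependence on $k$ is not settled.

## A Proofs of Main Results

### A.1 Proof of Proposition 3.1

Let $m_j=|w_j|$. For a centered Gaussian pair $(Z,Z')$ with standard deviations $m_i,m_j$ and covariance $t$, put $\kappa_{ij}(t)=\mathbb E[Z_+Z'_+]$. The arc-cosine formula [16] is
$$\kappa_{ij}(t)=\frac1{2\pi}\Big(\sqrt{m_i^2m_j^2-t^2}+t\Big(\pi-\arccos\frac t{m_im_j}\Big)\Big).$$
Hence
$$\kappa_{ij}'(t)=\mathbb P(Z>0,Z'>0),\qquad\kappa_{ij}''(t)=\frac1{2\pi\sqrt{m_i^2m_j^2-t^2}}.$$
The second expression is the density of $(Z,Z')$ at the origin.

We suppress the indices and write $\alpha=a_i^\top a_j$, $\beta=v_i^\top v_j$ and $\gamma=v_i^\top Pv_j$. Sums run over all ordered pairs, including $i=j$. Taking two conditionally independent copies of $x$ gives
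$$\|f\|^2=\sum\kappa(\alpha+\beta),\qquad\|f_V\|^2=\sum\kappa(\alpha),\qquad\|f_{V'}\|^2=\sum\kappa(\alpha+\beta-\gamma).$$
Now consider the pair $(a_i^\top u+s_iZ_1,\;a_j^\top u+s_jZ_2)$, where $Z_1,Z_2$ are independent standard normals. Conditioning on $u$ shows that $\mathbb E\chi_i\chi_j=\kappa'(\alpha)$ and $\mathbb E\psi_i\psi_j=s_is_j\kappa''(\alpha)$. By (3),
$$\|G_f\|^2=\sum\beta\kappa'(\alpha),\qquad\|PG_f\|^2=\sum\gamma\kappa'(\alpha),$$
$$\|H_f\|^2=\sum\beta^2\kappa''(\alpha),\qquad\|PH_fP\|^2=\sum\gamma^2\kappa''(\alpha).$$

The function $t\mapsto m_i^2m_j^2-(\alpha+t\beta)^2$ is concave, positive at $0$ and nonnegative at $1$. It is therefore at least $1-t$ times its value at $0$, so
$$\kappa''(\alpha+t\beta)\le(1-t)^{-1/2}\kappa''(\alpha),\qquad0\le t<1.\tag{7}$$

(i) Taylor's formula and (7) give
$$\kappa(\alpha+\beta)-\kappa(\alpha)-\beta\kappa'(\alpha)=\beta^2\int_0^1(1-t)\kappa''(\alpha+t\beta)\,dt\le\tfrac23\beta^2\kappa''(\alpha).$$
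Sum over all pairs.

(ii) Integrating (7) gives $|\kappa'(\alpha+\beta)-\kappa'(\alpha)|\le2|\beta|\kappa''(\alpha)$. By convexity of $\kappa$,
$$\kappa(\alpha+\beta)-\kappa(\alpha+\beta-\gamma)\le\gamma\kappa'(\alpha+\beta)\le\gamma\kappa'(\alpha)+2|\beta\gamma|\kappa''(\alpha).$$
Sum over pairs and apply Cauchy–Schwarz with the positive weights $\kappa''(\alpha)$.

(iii) Every term in the sum for $\|H_f\|^2$ is nonnegative. The $j$th diagonal term is
$$s_j^2\|\psi_j\|^2=\frac{s_j^4}{2\pi\sqrt{m_j^4-|a_j|^4}}\ge\frac{s_j^3}{9m_j},$$
because $m_j^4-|a_j|^4\le2m_j^2s_j^2$. This proves the first claim. The second follows from Hölder's inequality, $S^3\le k\,(\sum_jm_j)(\sum_js_j^3/m_j)$. ∎

### A.2 Proof of Theorem 4.1

Write $\rho=r+\xi$, where $r=f-g+\Delta$. Since $g$ depends only on $u$, we have $\|f-f_V\|\le\|f-g\|$. Condition R, (2) and Proposition 3.1(iii) then give
$$\|r\|\le3h,\quad\|H_f\|\le3h,\quad\|H_\Delta\|\le2\vartheta h,\quad\sum_js_j\|\psi_j\|\le3\sqrt k\,h,\quad S\eta L^{3/2}\le C\vartheta h.\tag{8}$$
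Put $M_j=\mathbb E[\psi_jH_f]$ and $B_j=\mathbb E[\psi_jH_\Delta]$. Because $H_g=H_\xi=0$, the unclipped version of $\widehat M_j$ has mean $M_j+B_j$. We first show that, with probability at least $3/4$, for all $j$,
$$|\widehat M_j-M_j-B_j|_{\rm op}\le\nu_j:=C\eta\big(\sigma\|\psi_j\|+hL^{3/2}\big).\tag{9}$$

Fix a unit vector $\theta\in V^\perp$ and let $q=(\theta^\top z)^2-1$. This variable is independent of $u$ and satisfies $\mathbb Ee^{|q|/4}\le2$. For integers $p\ge1$, it follows that
$$\mathbb E|q|^p\le2\cdot4^pp!,\qquad\mathbb E\big[|q|^p\mathbf 1\{|q|>24L\}\big]\le2\cdot8^pp!\,\eta^3.\tag{10}$$

*Clipping bias.* We have $0\le\psi_j\le1$ and $|\rho-\bar\rho|\le(|r|-T/2)_++(|\xi|-T/2)_+$. The first summand is at most $\min(|r|,r^2/T)$. Splitting at $|q|=24L$ and using (10),
$$\mathbb E\big[(|r|-T/2)_+|q|\big]\le CLh^2/T+Ch\eta^{3/2}\le Ch\eta\sqrt L.$$
The second summand vanishes if $\sigma=0$. Otherwise $\sigma\eta\le h/4$ implies $T\ge4\sigma\sqrt L$, so
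$$\mathbb E[(|\xi|-T/2)_+\mid x]\le3\sigma e^{-T^2/(8\sigma^2)}\le3\sigma\eta^2\le h\eta.$$
The bias therefore has operator norm at most $Ch\eta\sqrt L$.

*Fluctuation.* We have $|\bar\rho|\le T$, $\bar\rho^2\le2\xi^2+\min(2r^2,T^2)$ and $T^2\eta^3\le h^2$. Splitting again at $|q|=24L$ gives, for $p\ge2$,
$$\mathbb E|\psi_j\bar\rho q|^p\le T^{p-2}p!\,\big(4\cdot4^p\sigma^2\|\psi_j\|^2+20h^2(24L)^p\big)\le\frac{p!}2\,\mathsf v\,\mathsf b^{p-2},$$
where $\mathsf v=C(\sigma^2\|\psi_j\|^2+h^2L^2)$ and $\mathsf b=24TL$. Under this moment condition, Bernstein's inequality [18, Theorem 2.10] says that an average of $N$ copies is within $\sqrt{2\mathsf vt/N}+\mathsf bt/N$ of its mean with probability at least $1-2e^{-t}$.

Take $t=7D$, and take a union bound over $j$ and a $1/4$-net of at most $9^d$ directions. The failure probability is at most $2k9^de^{-7D}<1/4$. The operator norm is at most twice the maximum over the net. Since $TL\eta^2=h\eta L^{3/2}$, this proves (9).

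*Spectral step.* If $\dim V^\perp\le2k$, then $P=0$ and there is nothing to prove. Otherwise, note that $M_j$ is positive semidefinite of rank at most $k$ by (3). Also
$$\lambda_{k+1}(B_j)\le|B_j|/\sqrt k\le\|\psi_j\|\|H_\Delta\|/\sqrt k.$$
Weyl's inequality yields $\lambda_{2k+1}(\widehat M_j)\le\nu_j+\|\psi_j\|\|H_\Delta\|/\sqrt k$.

The vector $c_j=Pv_j$ lies in $V^\perp$, is orthogonal to $F_j$, and has norm at most $s_j$. Using (9) once more,
$$c_j^\top(M_j+B_j)c_j\le s_j^2\big(2\nu_j+\|\psi_j\|\|H_\Delta\|/\sqrt k\big).$$
Divide by $s_j$ and sum over $j$. Since $PH_fP=\sum_j\psi_jc_jc_j^\top/s_j$, the left side becomes $\|PH_fP\|^2+\langle PH_fP,H_\Delta\rangle$. By (8) and Condition R,
$$\|PH_fP\|^2\le C\big(\sigma\sqrt k\,\eta h+hS\eta L^{3/2}+h\|H_\Delta\|\big)\le C\vartheta h^2.\qquad∎$$

### A.3 Proof of Theorem 4.2

We keep the notation $r$ and the bounds (8). Let $W=\rho z\mathbf 1\{|z|^2\le4D\}$ and $\bar G=\mathbb E[W\mid u]$. Then
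$$\bar G=G_f+G_\Delta-\mathbb E\big[rz\mathbf 1\{|z|^2>4D\}\mid u\big].$$
We have $\mathbb P(|z|^2>4D)\le2^{d/2}e^{-D}\le e^{-D/2}$. Test the last term against a unit vector and apply Cauchy–Schwarz twice. Its length is at most $\mathbb E[r^2\mid u]^{1/2}(3e^{-D/2})^{1/4}$. Since $e^{-D/8}\le\vartheta$ and $\|G_\Delta\|\le\vartheta h$,
$$\|\bar G-G_f\|\le C\vartheta h.\tag{11}$$

Define the feature vector $p(u)=(\sqrt{s_j/S}\,\chi_j(u))_{j\le k}$, which has $|p|\le1$. By (3), $G_f=Ap$, where $A$ has columns $\sqrt{S/s_j}\,v_j$ and $|A|=S$. Put $\Sigma=\mathbb Epp^\top$ and $\lambda=\eta^2/\vartheta$, and define
$$\widehat G(u)=\Big(\frac1N\sum_iW_i\,p(u_i)^\top\Big)(\Sigma+\lambda I)^{-1}p(u).$$
The columns of the first factor are multiples of the $b_j$. Thus $P\widehat G=0$ and $\|PG_f\|\le\|G_f-\widehat G\|$.

*Bias.* The mean of $\widehat G$ is $\mathsf K\bar G$, where $\mathsf KF=\mathbb E[Fp^\top](\Sigma+\lambda I)^{-1}p$. The operator $\mathsf K$ is self-adjoint on $L^2$ with spectrum in $[0,1]$. Moreover, by (8),
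$$\|G_f-\mathsf KG_f\|^2=\big|\lambda A(\Sigma+\lambda I)^{-1}\Sigma^{1/2}\big|^2\le\lambda S^2\le C\vartheta h^2.$$
Together with (11), this gives $\|G_f-\mathsf K\bar G\|^2\le C\vartheta h^2$.

*Variance.* The function $\Lambda=p^\top(\Sigma+\lambda I)^{-1}p$ satisfies $\Lambda\le1/\lambda$ and $\mathbb E\Lambda\le k$. Hence
$$\mathbb E\|\widehat G-\mathsf K\bar G\|^2\le\frac{\mathbb E[|W|^2\Lambda]}N\le4\eta^2\Big(\frac{\|r\|^2}\lambda+k\sigma^2\Big)\le C\vartheta h^2.$$
Markov's inequality completes the proof. ∎

### A.4 Proof of Lemma 4.3

We first prove that
$$\|f-g\|_{L^p}\le C\sqrt p\,k^3h^{2/3},\qquad p\ge2.\tag{12}$$
The sums of the weight norms of $f$ and $g$ differ by $\sqrt{2\pi}\,|\mathbb E(f-g)|\le Ch$. Add one neuron to the lighter network to equalize them. This changes the difference by at most $C\sqrt p\,h$ in $L^p$. The odd part of the new difference is linear, so its $L^p$ norm is also at most $C\sqrt p\,h$.

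The even part has the form
$$r_0(x)=\int(\theta^\top x)_+\,d(\mu-\mu')(\theta),\qquad\|r_0\|\le Ch.$$
Here $\mu,\mu'$ are symmetric positive measures on the unit sphere. They have equal mass at most $1$, and each has at most $2k+2$ atoms. Coupling them and applying Minkowski's inequality gives $\|r_0\|_{L^p}\le\sqrt p\,W_1(\mu,\mu')$, where $W_1$ is the transport distance. We bound $W_1$ through a random projection, in the manner of [11, Lemma 3.1].

Let $\mu_x,\mu'_x$ be the images under $\theta\mapsto\theta^\top x$, and put
$$R_x(b)=\int(t-b)_+\,d(\mu_x-\mu'_x)(t).$$
Equal mass and symmetry make $R_x$ compactly supported. It is also $1$-Lipschitz and piecewise linear with $O(k)$ pieces, and $R_x''=\mu_x-\mu'_x$.

Set $\tau_l=|\int\theta^{\otimes l}d(\mu-\mu')|^2$, which vanishes for $l=0$ and for odd $l$. For unit vectors, $\mathbb Ee^{\mathrm it(\theta-\theta')^\top x}=e^{-t^2+t^2\theta^\top\theta'}$. Plancherel's identity therefore gives
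$$\mathbb E\int R_x^2=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-t^2}}{t^4}\sum_{l\ge2}\frac{t^{2l}\tau_l}{l!}\,dt=\frac1{2\pi}\sum_{l\ge2}\frac{\Gamma(l-3/2)}{l!}\tau_l\le C\sum_{l\ge2}l^{-5/2}\tau_l.$$
On the other hand, $\|r_0\|^2=\sum_l\kappa_l\tau_l$, where $\kappa_l$ are the Taylor coefficients of the kernel in A.1 for unit vectors. Expanding $\kappa''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$ shows that $\kappa_l\ge cl^{-5/2}$ for even $l\ge2$. Thus $\mathbb E\int R_x^2\le Ch^2$.

With probability at least $3/4$, we have $\int R_x^2\le Ch^2$. The Lipschitz property then gives $\sup|R_x|\le Ch^{2/3}$, and so
$$W_1(\mu_x,\mu'_x)=\int|R_x'|\le Ckh^{2/3}.$$
By a union bound, with probability at least $1/2$, all pairs of atoms satisfy $|(\theta-\theta')^\top x|\ge ck^{-2}|\theta-\theta'|$. Choose $x$ in both events and lift the optimal coupling on the line to the sphere. This gives $W_1(\mu,\mu')\le Ck^3h^{2/3}$ and proves (12).

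By (12), $f-g$ has sub-Gaussian tails at scale $\Theta=Ck^3h^{2/3}$. For $b=C\Theta\sqrt{\log(ek/h)}$, Cauchy–Schwarz gives
$$\mathbb E\big[(f-g)^4\mathbf 1\{|f-g|>b\}\big]\le C\Theta^4(h/k)^6\le C\Theta^2h^2.$$
The remaining part of $\mathbb E(f-g)^4$ is at most $9b^2h^2$. ∎

### A.5 Proof of Theorem 4.4

We show that a round satisfying
$$\|f-g\|\le h,\qquad\|\Delta\|\le\vartheta h/2\tag{13}$$
ends with error at most $h/2$, with conditional probability at least $1-\delta_t$.

*A good subspace.* If $d\le k$, then $V'=\mathbb R^d$ and $f_{V'}=f$. Assume $d>k$, so that $V^\perp\ne\{0\}$. Round each $a_j$ to the grid of $V$. Change the length of each $v_j$ by at most $\zeta$ to a positive multiple of $\zeta$, choosing any direction in $V^\perp$ if $v_j=0$.

The resulting network $\tilde f$ satisfies $\|\tilde f-f\|\le2k\zeta=\vartheta h/2$, and its weight norms sum to at most $2$. Its parameters form a sketch that does not depend on the new batches. The labels follow (1) with target $\tilde f$ and corruption $\Delta+f-\tilde f$, whose norm is at most $\vartheta h$.

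For large $C_0$, the choice (5) gives the last three inequalities of Condition R. For the last one, use that $\eta\log^{3/2}(1/\eta)$ is increasing on $(0,e^{-3/2})$. Theorems 4.1 and 4.2 and Proposition 3.1(ii) now apply to $\tilde f$. For each batch, with probability at least $1/2$, this sketch yields
$$\|f-f_{V'}\|\le\|f-\tilde f\|+\|\tilde f-\tilde f_{V'}\|\le C\vartheta^{1/4}h.$$
Fix $\vartheta\le10^{-3}$ so that the right side is at most $h/10$. Some batch succeeds with probability at least $1-\delta_t/2$.

*A good candidate.* The components of the $w_j$ orthogonal to $V'$ span at most $k$ dimensions. Hence some orthogonal map $O$ fixes $V'$ pointwise and sends every $w_j$ into $V''$. The network $f^O=\sum_j((Ow_j)^\top x)_+$ has the same conditional mean $f_{V'}$ as $f$, and the same distance from it. Thus $\|f^O-f\|\le h/5$.

Rounding the weights of $f^O$ to the grid costs at most $k\zeta\le h/20$ and keeps the network in $\mathcal F_k$. The result is within $h/4$ of $f$ and within $2h$ of $g$, so it belongs to $\mathcal L$.

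*Selection.* We use the standard median-of-means argument. Every $g'\in\mathcal L$ is within $3h$ of $f$, and
$$(y-g')^2-(y-g)^2=\big[(f-g')^2-(f-g)^2+2\xi(g-g')\big]+2\Delta(g-g').$$
The bracket has mean $\|f-g'\|^2-\|f-g\|^2$. By Lemma 4.3, its variance is at most $C(k^6h^{10/3}\log(ek/h)+\sigma^2h^2)$. By (5) and Chebyshev's inequality, its block average is within $h^2/40$ of its mean with probability at least $7/8$.

The last term has $L^1$ norm at most $4h\|\Delta\|\le h^2/500$. By Markov's inequality, its block average is at most $h^2/40$ in absolute value with probability at least $7/8$.

Hoeffding's inequality and a union bound over $\mathcal L$ show that, with probability at least $1-\delta_t/2$, every median is within $h^2/20$ of $\|f-g'\|^2-\|f-g\|^2$. The selected network then has squared error at most $h^2/16+h^2/10<h^2/4$.

*Iteration.* Initially $\|f-0\|\le1$, and $\sum_t\delta_t\le\delta$. If the second condition in (13) holds in every round, the final error is at most $2^{-t_1}\le\varepsilon$.

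Otherwise, let $h$ be the first scale at which it fails. The network entering that round has error at most $h$. By step 4, this round and all later ones move it by at most $2h+h+h/2+\dots=4h$ in total. The final error is then at most $5h\le10\|\Delta\|/\vartheta$.

*Cost.* There are $(ek/h)^{O(k^2)}$ sketches. Each $V''$ has dimension at most $5k^2$ and contributes $(ek/h)^{O(k^3)}$ candidates. This gives the running time, and it gives $\log(2|\mathcal L|/\delta_t)\le Ck^3\ell\log(2/\delta_t)$. By (5), round $t$ uses at most
$$C(d+k^9\ell)\big(k\sigma^2/h^2+(k/h)^{2/3}\ell^3\big)\log(2/\delta_t)$$
samples. With $i=t_1-t$, we have $h\ge2^{i-1}\varepsilon$ and $\log(2/\delta_t)\le(i+1)\log(2/\delta)$. Since $\sum_i(i+1)2^{-2i/3}<\infty$, summing over rounds gives (6). ∎

### A.6 Proof of Corollary 4.5

For (a), take a minimizer $f$, set $\Delta=y-f(x)$ and $\xi=0$, and apply Theorem 4.4 with the triangle inequality.

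For (b), use Maurey's sampling argument. Let $f\ne0$ and $B=\sum_j|w_j|\le1$. Draw $k$ independent neurons, choosing $B(w_j^\top x)_+/|w_j|$ with probability $|w_j|/B$. Their average lies in $\mathcal F_k$ and has expected squared distance at most $1/k$ from $f$. Hence some $f'\in\mathcal F_k$ has $\|f-f'\|\le k^{-1/2}$. Apply Theorem 4.4 with target $f'$ and corruption $f-f'$. ∎

### A.7 Proof of Theorem 5.1

Write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $V$ be the first coordinate axis. For $\tau\in(0,1]$, $m\le k/2$ and vectors $\theta_j$ with $|\theta_j|\le3/2$, consider
$$f=\frac1{4m}\sum_{j=1}^m\big[(u+\tau\theta_j^\top z)_++(u-\tau\theta_j^\top z)_+\big]=\frac{u_+}2+\frac1{4m}\sum_{j=1}^m\big(\tau|\theta_j^\top z|-|u|\big)_+.\tag{14}$$
This network belongs to $\mathcal F_k$. Define the linear map $\mathcal M(F)=\mathbb E[\mathbf 1\{|u|\le\tau\}H_F]$. By (2), $|\mathcal M(F)|\le\sqrt{2\tau}\,\|F\|$. If all $\theta_j$ have the same length in $[1/2,3/2]$, then (3) gives
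$$\mathcal M(f)=\frac{a\tau^2}m\sum_j\theta_j\theta_j^\top\quad\text{for some }a\ge c.\tag{15}$$
We take $\tau^3=C_1m\varepsilon^2$ for a large constant $C_1$. The assumption on $\varepsilon$ ensures $\tau\le1$.

*The first two terms.* Let $\sigma>0$, $m=\lfloor k/2\rfloor$ and $d'=d-1-m$. Draw $\omega$ uniformly from $\{\pm1\}^{m\times d'}$. Set $\theta_j=(e_j,\omega_j/\sqrt{d'})/\sqrt2$, where $\omega_j$ is the $j$th row and $e_j\in\mathbb R^m$ is a basis vector.

The $(j,m+l)$ entry of (15) equals $a\tau^2\omega_{jl}/(2m\sqrt{d'})$. Estimate $\omega_{jl}$ by the sign of the same entry of $\mathcal M(\widehat f)$. When $\|\widehat f-f\|\le\varepsilon$, the fraction of wrong signs is at most $8m\varepsilon^2/(a^2\tau^3)\le1/15$. The expected fraction is thus at most $2/5$. Fano's inequality for each independent bit, together with concavity of entropy, gives $I(\omega;\text{data})\ge cmd$.

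For an upper bound on the information, note that the rows of $\omega$ are independent. Also $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for a standard normal $Z$ and $t\ge0$. Hence
$$\mathbb E_z\operatorname{Var}_\omega f(u,z)\le\frac{\tau^2}me^{-u^2/(2\tau^2)}.$$
Given $x$, one label carries at most $\frac12\log(1+\operatorname{Var}_\omega f(x)/\sigma^2)$ information. Put $\lambda=\tau^2/(m\sigma^2)\le\sigma^{-2}$. Jensen's inequality in $z$ gives
$$I(\omega;\text{data})\le n\tau\int_{\mathbb R}\log(1+\lambda e^{-t^2/2})\,dt\le Cn\tau\min\{\lambda,\;\log^{3/2}(e+\lambda)\}.$$
Since $\tau\lambda=C_1\varepsilon^2/\sigma^2$ and $m/\tau\ge c(k/\varepsilon)^{2/3}$, both bounds follow.

*The third term.* It suffices to treat $\sigma=0$, because an estimator can add its own noise. Take $m=1$ and $d'=d-1$ in (14), and draw $\theta\sim\mathcal N(0,I_{d'}/d')$. With probability at least $0.99$, we have $|\theta|\in[1/2,3/2]$.

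Let $\widehat\theta$ be a top eigenvector of $\mathcal M(\widehat f)$. When the estimator succeeds, this matrix is within $\tau^2\sqrt{2/C_1}$ of $a\tau^2\theta\theta^\top$. For large $C_1$, the eigenvalue equation then gives
$$\mathbb P\big(\operatorname{dist}(\theta,\mathbb R\widehat\theta)\le1/10\big)\ge0.6.\tag{16}$$

Let $X$ denote the $n$ inputs, and let $\mathcal A=\{i:\tau|\theta^\top z_i|>|u_i|\}$. Since $\mathbb E(\theta^\top z)^4\le9$,
$$\mathbb P(i\in\mathcal A\mid u_i)\le\min(1,\;9\tau^4/u_i^4).$$
A bit with mean $p$ has entropy at most $2\sqrt p$. Integrating over $u_i$ gives $\mathbb E|\mathcal A|\le Cn\tau$, and it bounds the conditional Shannon entropy by $\operatorname{Ent}(\mathcal A\mid X)\le Cn\tau$.

Fix $X$, the internal randomness of the estimator, and a set $A_0$ with $|A_0|\le d'/2$. Let $U=\operatorname{span}\{z_i:i\in A_0\}$. On the event $\mathcal A=A_0$, the labels, and hence $\widehat\theta$, equal a fixed function of the projection of $\theta$ onto $U$.

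Condition on this projection only. The component of $\theta$ orthogonal to $U$ and to the value of that function is Gaussian, with covariance $I/d'$ in dimension at least $d'/2-1$. The lower tail bound for chi-square variables gives a universal $c_1>0$ such that
$$\mathbb P\big(\mathcal A=A_0,\;\operatorname{dist}(\theta,\mathbb R\widehat\theta)\le1/10\mid X\big)\le e^{-2c_1d}.$$

Given $X$, at most $e^{c_1d}$ values of $\mathcal A$ have conditional probability at least $e^{-c_1d}$. By Markov's inequality, the remaining values have total probability at most $\operatorname{Ent}(\mathcal A\mid X)/(c_1d)$. Also $\mathbb P(|\mathcal A|>d'/2)\le Cn\tau/d$. The probability in (16) is therefore at most $e^{-c_1d}+Cn\tau/d$. This forces $n\ge cd/\tau\ge cd\,\varepsilon^{-2/3}$. ∎
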